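# Coordinated Scheduling in Sustainable Federated Learning: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting client can join federated training only once per recharge, so the global model is pulled toward whichever clients were heard most recently. In the framework of Güler and Yener, each of $N$ clients picks a random round in each of its renewal cycles, and the resulting error has the size of about $\sqrt N$ client updates. We ask how much of this error a fully informed coordinator could remove. With equal cycles, it can remove all of it. With unequal cycles, we show that in every fixed dimension $d\ge2$ the best schedule has worst-case error $N^{1/3}$, up to logarithmic factors. For distinct cycles that divide one another, we determine the error up to absolute constants: it is $\Theta(N^{1/3}\min\{d,N\}^{1/6})$ in the Euclidean norm and $\Theta(N^{1/3})$ in the maximum norm. The upper bounds rest on a new martingale inequality, which also gives the value of an online vector balancing game up to constants.

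## I. Introduction

Training on harvested energy can reduce the environmental cost of machine learning, but it restricts when devices can work. Güler and Yener [1] model this restriction by renewal cycles. Client $i$ participates once in every block of $E_i$ rounds and scales its update by $E_i$. It chooses the round at random, without consulting anyone else. Every client receives the correct weight in the long run, but at any given time some clients are ahead of their share and others are behind. In this paper, we study how well coordination can make these deviations cancel.

Prior work has analyzed federated learning under given participation patterns [2] and has designed data-aware selection rules for energy harvesting devices [3]. In contrast, our interest is in the limit that applies to all schedules. When all updates recur at the same frequency, ordering them well is the idea behind gradient balancing [4]. The Steinitz lemma [5] then bounds the accumulated error in terms of the dimension alone. One might expect such a bound to survive unequal frequencies. We show that it fails already in the plane.

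The closest earlier result concerns vector balancing on trees. Bansal, Jiang, Meka, Singla and Sinha [6] show that unit vectors on a tree with $n$ nodes can be signed so that all root paths have sums of maximum norm $O(\sqrt{\log d+\log n})$. They also show that $\sqrt{\log n}$ is necessary in the plane. The windows of $N$ distinct nested cycles form a tree with at least $2^{N-1}$ nodes, so this theory gives nothing below $\sqrt N$. In contrast, we use the fact that a client brings the same vector to each of its windows, and reduce the exponent to $1/3$.

For updates of Euclidean norm at most one, we prove the following.

- For distinct nested cycles, some schedule has error at most $5N^{1/3}d^{1/6}$ in the Euclidean norm, and some schedule has error at most $5N^{1/3}$ in the maximum norm (Theorem 1).
- The same bounds hold within a factor $O(\log^2N)$ for nested cycles with repetitions, and within a factor $O(d^3\log^5N)$ for arbitrary cycles (Theorem 2).
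- Both bounds of Theorem 1 are optimal up to constants for $2\le d\le N$ (Theorem 3).

The method also applies to online vector balancing. There, the error is of order $\sqrt N$ when an adversary chooses the vectors adaptively [7], and $O(\sqrt{\log N})$ in the maximum norm when the adversary is oblivious [8]. If the list of vectors is public and the adversary adaptively deletes entries, we show that the answer is $\Theta(N^{1/3})$ (Corollary 1). To our knowledge, neither this game nor the scheduling problem has been solved before.

Several ingredients come from elsewhere. Constructing convex sets backward in time follows Banaszczyk [9]. The cosine-squared density and its directional variation were used in discrepancy theory by Smirnov and Vershynin and by Guo, Fang and Lu; see [10]. Concavification and maximal covariance are tools from repeated games [11], [12]. Obtaining a cube root by playing the variance against a second measure of spread is the idea of the one-dimensional overhang bound of Paterson et al. [13]. Our main new step is an inequality of this kind for hyperplanes in arbitrary directions, with a constant that does not depend on the dimension.

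## II. Problem Formulation

### A. Federated Learning Setup

The objective is $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^d$, with positive weights summing to one. Each $\nabla F_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $w^*$. We use exact gradients in order to isolate the effect of scheduling.

Let $\Gamma_i(w)$ be the result of $T$ gradient steps on $F_i$ from $w$, with learning rate $\eta$. If $\mathcal S_t$ is the set of participants in global round $t\ge1$, the update of [1] is

$$w^{(t)}=w^{(t-1)}+\sum_{i\in\mathcal S_t}p_iE_i\big(\Gamma_i(w^{(t-1)})-w^{(t-1)}\big).\tag{1}$$

### B. Energy Profile and Scheduling Error

Client $i$ has an integer cycle $E_i\ge1$. Its *windows* are the sets of rounds $(kE_i,(k+1)E_i]$, $k\ge0$. A *schedule* selects exactly one round from each window of each client. The cycles are *nested* if, of any two, one divides the other. The profile $(1,5,10,20)$ used in [1] is nested.

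Let $n_i(t)$ count the participations of client $i$ through round $t$, and put $v_i=p_iE_i\nabla F_i(w^*)$. The *scheduling error* is

$$e(t)=\sum_{i=1}^N\Big(n_i(t)-\frac t{E_i}\Big)v_i .$$

Optimality of $w^*$ gives $\sum_iv_i/E_i=0$, so also $e(t)=\sum_in_i(t)v_i$. The error vanishes at multiples of $P=\operatorname{lcm}(E_1,\dots,E_N)$. For $2\le q\le\infty$, define

$$D_q=\min_{\text{schedules}}\ \max_{0\le t\le P}\|e(t)\|_q .$$

The scheduling error describes the steady-state motion of the model to first order in the learning rate.

**Proposition 1.** *For sufficiently small $\eta$, every schedule, and all sufficiently large $k$,*

$$w^{(t)}-w^{(kP)}=-\eta T\,e(t)+O(\eta^2),\qquad kP\le t\le(k+1)P.$$

*The implied constant depends on the instance but not on the schedule.*

*Proof.* Let $w=w^{(kP)}$ and $\Delta_k=\|w-w^*\|_2$. During the next $P$ rounds, all local and global iterates stay within $O(\eta(1+\Delta_k))$ of $w$. Therefore

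$$w^{(t)}=w-\eta T\sum_i\big(n_i(t)-n_i(kP)\big)p_iE_i\nabla F_i(w)+O(\eta^2(1+\Delta_k)).$$

At $t=(k+1)P$ the sum equals $P\nabla F(w)$, so $\Delta_{k+1}\le(1-\mu\eta TP)\Delta_k+O(\eta^2(1+\Delta_k))$. Hence $\Delta_k=O(\eta)$ eventually, and the gradients above may be evaluated at $w^*$. ∎

Consequently, every schedule satisfies

$$\limsup_t\|w^{(t)}-w^*\|_q\ge\tfrac12\eta TD_q-O(\eta^2).$$

This is attained within a factor of four for the losses $F_i(w)=\frac12\|w-c_i\|_2^2$. Indeed, if an optimal schedule is repeated, the map over one period is an affine contraction, and the iterates approach a periodic orbit. Summing (1) over this orbit shows that $w^*$ lies in its convex hull. The limit superior is thus at most $2\eta TD_q+O(\eta^2)$. Taking $c_i=-v_i/(p_iE_i)$ realizes any vectors with $\sum_iv_i/E_i=0$.

Two benchmarks are useful. Under the independent scheduler of [1], the average of $\mathbb E\|e(t)\|_2^2$ over a period is $\frac16\sum_i(1-E_i^{-2})\|v_i\|_2^2$. For unit vectors and cycles at least two, the error is therefore of order $\sqrt N$. If all cycles are equal, on the other hand, scheduling everyone together gives $e\equiv0$.

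**Main Problem.** *How large can $D_q$ be when $\|v_i\|_2\le1$ and the cycles are unequal?*

## III. Client Scheduling with Chains of Convex Sets

### A. Chains

**Definition 1.** A *chain of radius $R$* for vectors $u_1,\dots,u_n$ is a sequence of convex sets

$$0\in K_0\subseteq\dots\subseteq K_n\subseteq\{x:\|x\|_q\le R\}$$

such that, for each $k$ and $x\in K_{k-1}$, there is $\sigma\in[0,1]$ with

$$x+[\sigma-1,\sigma]\,u_k\subseteq K_k.\tag{2}$$

A chain supports rounding. For any $x\in K_{k-1}$ and $\alpha\in[0,1]$, there is $z\in\{0,1\}$ with

$$x+(z-\alpha)u_k\in K_k.\tag{3}$$

Take $z=1$ if $1-\alpha\le\sigma$, and $z=0$ otherwise. In particular, one of the points $x\pm u_k/2$ lies in $K_k$. Since the sets increase, any vector may also be skipped.

### B. The Scheduling Rule

We first treat nested cycles $E_1>\dots>E_N$. Put $E_k=1$ for $k>N$, and let $t_k=E_k\lfloor t/E_k\rfloor$. The elapsed fraction of the current window of client $k$ is

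$$\frac{t-t_k}{E_k}=\sum_{l=1}^Na_{k,l}(t),\qquad a_{k,l}(t)=\frac{t_{k+l}-t_{k+l-1}}{E_k}.$$

Here $a_{k,l}(t)$ depends only on $t_{k+l}$ and lies in $[0,\omega_{k,l}]$, where

$$\omega_{k,l}=\frac{E_{k+l-1}-E_{k+l}}{E_k}\le2^{1-l},\qquad\sum_l\omega_{k,l}\le1 .$$

**Algorithm 1.** Take a chain for $v_1,\dots,v_N$. For each $l\le N$ and each residue class modulo $l$, take also a chain for the vectors $\omega_{k,l}v_k$ with $k$ in that class. For $k=1,\dots,N$, and for each value of $t_k$, do the following.

1. For each $l$, form
$$x=\sum_{j<k,\ j\equiv k\ (\mathrm{mod}\ l)}(\sigma_{j,l}-a_{j,l}(t))\,v_j .$$
Using (2), choose $\sigma_{k,l}\in[0,\omega_{k,l}]$ so that $x+(\sigma_{k,l}-a)v_k$ lies in the next set of its chain for every $a\in[0,\omega_{k,l}]$.
2. Put $\sigma_k=\sum_l\sigma_{k,l}\in[0,1]$. Using (3), choose $z_k\in\{0,1\}$ so that $\sum_{j\le k}(z_j-\sigma_j)v_j$ lies in the $k$th set of the chain for $v_1,\dots,v_N$.
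3. Schedule client $k$ in the first round of $(t_k,t_k+E_k]$ if $z_k=1$, and in the last round otherwise.

The choices for client $j$ are functions of $t_j$. Every index in Step 1 satisfies $j+l\le k$, so $x$ depends only on $t_k$. The rule is therefore well defined.

## IV. Error Analysis

### A. Chains of Small Radius

Let $\xi$ have density $f(y)=\prod_{j=1}^d\cos^2(\pi y_j/2)$ on $[-1,1]^d$. For a random vector $X$ with finitely many values, define

$$\Psi(X)=\sup\mathbb E\langle X,\xi\rangle,$$

where the supremum is over all couplings of $X$ and $\xi$. Then $0\le\Psi(X)\le\mathbb E\|X\|_1$. The first lemma shows that a martingale cannot spread across a fixed hyperplane without increasing both its variance and $\Psi$.

**Lemma 1** (Crossing a hyperplane). *Let $X,Y$ take finitely many values, with $\mathbb E[Y\mid X]=X$, and let $\|\theta\|_2=1$. Then $\Psi(Y)\ge\Psi(X)$ and*

$$\big(\mathbb E\langle Y,\theta\rangle_+-\mathbb E\langle X,\theta\rangle_+\big)^3\le\mathbb E\|Y-X\|_2^2\,\big(\Psi(Y)-\Psi(X)\big).$$

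*Proof.* Fix a coupling of $X$ and $\xi$. Draw $Y$ conditionally independently of $\xi$ given $X$, so that $\mathbb E[Y\mid X,\xi]=X$. Write $\xi=\zeta+\tau\theta$ with $\zeta\perp\theta$. Let $\beta(\zeta)$ be the maximum of the conditional density of $\tau$.

The coordinates of $\nabla\log f(\xi)$ are independent and centered, with variance $\pi^2$. Hence

$$\mathbb E\beta=\int_{\theta^\perp}\max_\tau f(\zeta+\tau\theta)\,d\zeta\le\frac12\int|\partial_\theta f|\le\frac\pi2.\tag{4}$$

Now condition on $\zeta$. Let $Q_X,Q_Y,Q_\tau$ be the conditional quantile functions of $\langle X,\theta\rangle$, $\langle Y,\theta\rangle$ and $\tau$, and put

$$g(\lambda)=\int_0^\lambda(Q_X-Q_Y).$$

The conditional means agree, so $g(0)=g(1)=0$. Any bounded real random variable $Z$ satisfies

$$\int_0^\lambda Q_Z=\sup_c\{c\lambda-\mathbb E(c-Z)_+\},\qquad\mathbb EZ_+=\max_\lambda\int_\lambda^1Q_Z .$$

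The first identity and Jensen's inequality give $g\ge0$. The second identity, again with Jensen's inequality, gives

$$0\le\delta(\zeta):=\mathbb E\big[\langle Y,\theta\rangle_+-\langle X,\theta\rangle_+\mid\zeta\big]\le\max g .$$

The monotone coupling minimizes mean squared distance, so

$$\int_0^1(g')^2\le\nu(\zeta):=\mathbb E\big[\|Y-X\|_2^2\mid\zeta\big].$$

Since $Q_\tau$ increases at rate at least $1/\beta$, integration by parts gives

$$\gamma(\zeta):=\int_0^1(Q_Y-Q_X)Q_\tau=\int_0^1g\,dQ_\tau\ge\frac1\beta\int_0^1g .$$

By the Cauchy–Schwarz inequality,

$$2(\max g)^{3/2}\le\int_0^1\big|(g^{3/2})'\big|\le\frac32\Big(\int_0^1g\Big)^{1/2}\Big(\int_0^1(g')^2\Big)^{1/2}.$$

Thus $\delta^3\le\frac9{16}\beta\nu\gamma$. Hölder's inequality, (4), and $9\pi/32<1$ yield

$$(\mathbb E\delta)^3\le\mathbb E\|Y-X\|_2^2\ \mathbb E\gamma.\tag{5}$$

To bound $\mathbb E\gamma$, keep the joint law of $(Y,\zeta)$. Redraw $\tau$ with the same conditional law given $\zeta$, but coupled monotonically with $\langle Y,\theta\rangle$. The resulting vector $\zeta+\tau\theta$ still has density $f$. Since $\mathbb E\langle Y,\zeta\rangle=\mathbb E\langle X,\zeta\rangle$,

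$$\Psi(Y)\ge\mathbb E\langle X,\zeta\rangle+\mathbb E\int_0^1Q_XQ_\tau+\mathbb E\gamma\ge\mathbb E\langle X,\xi\rangle+\mathbb E\gamma .$$

The last step holds because the monotone coupling maximizes the expected product. Therefore $0\le\mathbb E\gamma\le\Psi(Y)-\mathbb E\langle X,\xi\rangle$. Substitute this into (5) and optimize over the initial coupling. ∎

We next convert this inequality into a chain by duality.

**Lemma 2** (Existence of chains). *For $2\le q\le\infty$, any $u_1,\dots,u_n\in\mathbb R^d$ have a chain of radius*

$$R=d^{1/(3q)}\Big(\sum_k\|u_k\|_2^3\Big)^{1/3}.$$

*Proof.* Let $B$ be the unit ball of the norm dual to $\|\cdot\|_q$. Every $y\in B$ satisfies $\|y\|_2\le1$ and $\|y\|_1\le d^{1/q}$. Put $\ell_k(y)=\langle y,u_k\rangle_+$. For a finitely valued martingale $X_0,\dots,X_n$ in $B$, Lemma 1 and Hölder's inequality give

$$\begin{aligned}\sum_k\mathbb E[\ell_k(X_k)-\ell_k(X_{k-1})]&\le\Big(\sum_k\|u_k\|_2^3\Big)^{1/3}\Big(\sum_k\mathbb E\|X_k-X_{k-1}\|_2^2\Big)^{1/3}\big(\Psi(X_n)-\Psi(X_0)\big)^{1/3}\\&\le R.\end{aligned}\tag{6}$$

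For a bounded function $\varphi$ on $B$, let $\operatorname{cav}\varphi(y)$ be the supremum of $\mathbb E\varphi(Y)$ over finitely valued $Y\in B$ with mean $y$. This is a concave majorant of $\varphi$. Define

$$V_n=0,\qquad U_k=\operatorname{cav}(V_k+\ell_k),\qquad V_{k-1}=U_k-\ell_k .$$

Then $V_{k-1}\ge V_k$. Unrolling the recursion shows that $V_0(y)$ is the supremum of the left side of (6) over martingales starting at $y$. Hence $V_0\le R$. Set

$$K_k=\{x:\langle x,y\rangle+V_k(y)\le R\text{ for all }y\in B\}.$$

These sets are convex and increasing, $0\in K_0$, and $K_n$ is the $\ell_q$ ball of radius $R$.

Fix $x\in K_{k-1}$, and consider the concave functions $\varphi_j(y)=\langle x-ju_k,y\rangle+U_k(y)$ for $j=0,1$. Their minimum is $\langle x,y\rangle+V_{k-1}(y)\le R$. The convex set

$$\{(r_0,r_1):r_0\le\varphi_0(y),\ r_1\le\varphi_1(y)\text{ for some }y\in B\}$$

is therefore disjoint from $(R,\infty)^2$. A separating line gives $a\in[0,1]$ with

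$$\langle x-au_k,y\rangle+U_k(y)\le R\qquad\text{for all }y\in B.$$

For every $\lambda\in[0,1]$, we have $U_k(y)\ge V_k(y)+\lambda\langle y,u_k\rangle$. Thus $x+(\lambda-a)u_k\in K_k$, which is (2) with $\sigma=1-a$. ∎

### B. Distinct Nested Cycles

From now on, write

$$R_q=d^{1/(3q)}\Big(\sum_i\|v_i\|_2^3\Big)^{1/3}.$$

For $q=2$, we may work in the span of the $v_i$ and replace $d$ by $\min\{d,N\}$.

**Theorem 1.** *For distinct nested cycles, Algorithm 1 with the chains of Lemma 2 satisfies $\|e(t)\|_q\le5R_q$ for all $t$.*

*Proof.* For each $l$, Step 1 uses $l$ chains, each of radius at most $2^{1-l}R_q$. Step 2 uses one chain of radius $R_q$. So for every $t$ and $m\le N$,

$$\Big\|\sum_{k\le m}\Big(z_k-\frac{t-t_k}{E_k}\Big)v_k\Big\|_q\le R_q+\sum_{l\ge1}l\,2^{1-l}R_q=5R_q .$$

If $t\ne t_k$, the $k$th coefficient equals $n_k(t)-t/E_k$. If $t=t_k$, client $k$ contributes nothing to $e(t)$. By nesting, the indices with $t\ne t_k$ form an initial segment $\{1,\dots,m\}$, so $e(t)$ is one of the sums above. ∎

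### C. Arbitrary Cycles

In general, many windows of similar length can overlap in an arbitrary pattern. We handle this by finding a few clients that absorb the errors of the rest. The next lemma combines the linear algebra method of [14] with the determinant argument used in online row sampling [15]. Let $s=\lceil\log_2N\rceil+5$, and let $B_2$ be the Euclidean unit ball.

**Lemma 3** (Absorbing prefix sums). *Let $J\subseteq\{1,\dots,N\}$ carry two linear orders, and let $\|v_i\|_2\le1$. There are a set $C\subseteq J$ with $|C|\le768d^3s^3$ and signs $\epsilon_i$, $i\in J\setminus C$, such that every prefix $A$ of either order satisfies*

$$\sum_{i\in A\setminus C}\epsilon_iv_i\in Z(A):=\sum_{i\in A\cap C}[-v_i,v_i]+N^{-1}B_2 .$$

*Proof.* Put $\Lambda=8ds$. Scan each order separately, starting from $\Sigma=N^{-2}I$. Select $i$ if $v_i^\top\Sigma^{-1}v_i>\Lambda^{-2}$, and in that case add $v_iv_i^\top$ to $\Sigma$.

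Each selection multiplies $\det\Sigma$ by more than $1+\Lambda^{-2}$, and the total growth is at most $(1+N^3)^d$. A scan therefore selects at most $2\Lambda^2d\ln(1+N^3)\le384d^3s^3$ indices. Let $C$ consist of the indices selected in either scan.

At any point of a scan, $\Sigma=WW^\top$, where the columns of $W$ are those of $N^{-1}I$ and the vectors selected so far. An unselected vector equals $W(W^\top\Sigma^{-1}v_i)$, and this coefficient vector has norm at most $1/\Lambda$. Hence

$$\Lambda v_i\in Z(A)\qquad\text{for every prefix }A\text{ and every }i\in A\setminus C.\tag{7}$$

To sign $J\setminus C$, start with all $\epsilon_i=0$, and call $i$ *free* while $|\epsilon_i|<1$. Suppose $m$ indices are free. In each order, group them into consecutive blocks of size $4d$, leaving fewer than $4d$ at the end. Require the sum $\sum\epsilon_iv_i$ over each block to keep its current value. These are at most $m/2$ linear equations, so a vertex of their solution set in $[-1,1]^m$ has at most $m/2$ free indices. Move to such a vertex.

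This changes each prefix sum by a combination of fewer than $4d$ vectors from that prefix, with coefficients at most $2$ in absolute value. After at most $s$ repetitions, no index is free. Each prefix sum is then a combination of its own vectors with total absolute coefficient at most $\Lambda$. Since $Z(A)$ is convex and symmetric, (7) completes the proof. ∎

A *tent* with feet $a<b$ and apex $c\in(a,b)$ is the function that vanishes outside $(a,b)$, equals one at $c$, and is affine on $[a,c]$ and $[c,b]$.

**Lemma 4** (Tents with a common apex). *Let $\|v_i\|_2\le1$, and let $(K_i)$ be a chain for $2Mv_1,\dots,2Mv_N$. Let $x\in K_{i_0}$ and $J\subseteq\{i_0+1,\dots,i_1\}$, and let $\phi_i$, $i\in J$, be tents with a common apex. Suppose that there are at most $M$ distinct tents, or that $M\ge1536d^3s^3$. Then there are signs $\epsilon_i$ and a function $\tilde x:\mathbb R\to K_{i_1}$ with*

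$$\Big\|x+\sum_{i\in J}\epsilon_i\phi_i(t)v_i-\tilde x(t)\Big\|_2\le\frac1N\qquad\text{for all }t.$$

*Proof.* In the first case, partition $J$ into classes with equal tents. For each class $J'$, repeated use of (3) gives signs with $x+M\sum_{i\in J'}\epsilon_iv_i\in K_{i_1}$. Give this point weight $\phi(t)/M$, where $\phi$ is the tent of the class, and give the remaining weight to $x$. By convexity, $x+\sum_{i\in J}\epsilon_i\phi_i(t)v_i\in K_{i_1}$.

In the second case, apply Lemma 3 to the orders by increasing left foot and by decreasing right foot. For each $t$, the sets $\{i:\phi_i(t)>\lambda\}$ are prefixes of one of these orders. Integrating over $\lambda\in[0,1]$ gives

$$\sum_{i\in J\setminus C}\epsilon_i\phi_i(t)v_i\in\sum_{i\in C}\beta_i(t)v_i+N^{-1}B_2,\qquad|\beta_i(t)|\le\phi_i(t).$$

For each $i\in C$, we have $x\in K_{i-1}$, so (3) gives a sign with $x+M\epsilon_iv_i\in K_{i_1}$. Put

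$$\tilde x(t)=x+\sum_{i\in C}\big(\phi_i(t)+\epsilon_i\beta_i(t)\big)\epsilon_iv_i .$$

The coefficients in parentheses lie in $[0,2]$, so their sum is at most $2|C|\le M$. By convexity, $\tilde x(t)\in K_{i_1}$. ∎

We can now treat every energy profile.

**Theorem 2.** *Let $\rho$ be the largest number of distinct cycle lengths in an interval $[2^j,2^{j+1})$, $j\in\mathbb Z$. Then*

$$D_q\le7s^2\min\{\rho,\ 1536d^3s^3\}\,R_q .$$

*In particular, $D_q\le7s^2R_q$ for nested cycles with arbitrary repetitions.*

*Proof.* Scale so that $\max_i\|v_i\|_2=1$, which gives $R_q\ge1$. Sort the clients by nonincreasing cycle, and let $M$ be the minimum in the statement. A *job* is a client together with one of its windows in $(0,P]$. Its *level* is the integer $k\ge3$ with $2^{k-3}\le E_i<2^{k-2}$.

*Step 1: grids.* We use the standard device of two shifted dyadic systems,

$$G_k=2^k\mathbb Z\qquad\text{or}\qquad G_k=\frac{1-(-2)^k}3+2^k\mathbb Z\qquad(k\ge0),$$

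with $G_k=\mathbb Z$ for $k<0$. In either system, $G_{k+1}\subseteq G_k$. A *$k$-cell* is an interval $[a,a')$ between consecutive points of $G_k$, and $\lfloor t\rfloor_k$ is the left endpoint of the $k$-cell containing $t$.

For $k\ge3$, the two versions of $G_k$ are at distance at least $2^{k-2}$. So the closed window of a level-$k$ job misses one of them, and we assign the job to that system. The *type* of a job is its system together with its level modulo $s$. There are $2s$ types.

*Step 2: discretization.* For a level-$k$ job and an interval $(a,b]$ with endpoints in $G_{k-s}$, put

$$Y_{(a,b]}(t)=\operatorname{clip}\frac{\lfloor t\rfloor_{k-s}-a}{b-a},$$

where clip denotes projection onto $[0,1]$. Initially, give the job the largest such interval inside its window $(r,r+E_i]$. We compare $Y_{(a,b]}$ with the job's ideal share $\operatorname{clip}((t-r)/E_i)$ at integer times.

If $k\le s$, the two agree. Otherwise they differ by at most $2\cdot2^{k-s}/E_i\le1/(2N)$, and they agree outside the open window. At each time, at most one job per client has a nonzero difference. The total initial error is thus at most $1/2$.

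*Step 3: bisection.* Fix a type. We shrink its intervals in stages $l=1,\dots,s$. Before stage $l$, the interval $(a,b]$ of a level-$k$ job is, up to endpoints, its initial interval intersected with a $(k-l+1)$-cell. It has at most one interior point $c\in G_{k-l}$. If such a point exists, we replace the interval by $(a,c]$ or $(c,b]$.

This changes $Y$ by

$$(z-\alpha)\,\phi(\lfloor t\rfloor_{k-s}),\qquad\alpha=\frac{c-a}{b-a},$$

where $\phi$ is the tent with feet $a,b$ and apex $c$, and $z=1$ or $0$ according as we choose the left or right part. After stage $s$, the endpoints are consecutive points of $G_{k-s}$. Then $Y(t)=\mathbf 1\{t\ge b\}$, and we schedule the job in round $b$.

*Step 4: signs for one stage.* We claim that every subfamily of the jobs split in one stage has signs with

$$\sup_t\Big\|\sum_j\epsilon_j\,\phi_j(\lfloor t\rfloor_{k_j-s})\,v_{i(j)}\Big\|_q\le H:=2MR_q+1,\tag{8}$$

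where $k_j$ and $i(j)$ are the level and client of job $j$.

Take a chain of radius $2MR_q$ for $2Mv_1,\dots,2Mv_N$. Process the levels in decreasing order, maintaining an approximation $x(t)$ to the signed sum, initially zero. Suppose the clients of level $k$ are $i_0+1,\dots,i_1$. Our invariant before this level is that $x(t)\in K_{i_0}$ and that $x$ is constant on $k$-cells.

Within one $(k-l+1)$-cell, the level-$k$ tents share an apex and belong to different clients. Their contributions vanish outside the cell. Clients with equal cycles have equal tents there, so there are at most $\rho$ distinct tents. Apply Lemma 4 in each cell containing tents, and replace $x(t)$ on that cell by $\tilde x(\lfloor t\rfloor_{k-s})$.

The new function takes values in $K_{i_1}$ and is constant on $(k-s)$-cells. The next level of this type is at most $k-s$, so the invariant is preserved. There are at most $N$ occupied levels, and each adds at most $1/N$ to the approximation error. This proves (8).

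*Step 5: rounding.* We use the argument of Lovász, Spencer and Vesztergombi [16]. Suppose all fractions $\alpha_j$ of a stage are multiples of $2^{-m}$. Apply (8) to those that are odd multiples, and add $2^{-m}\epsilon_j$ to each of them. This removes the last binary digit at cost $2^{-m}H$. Repeating gives $z_j\in\{0,1\}$ at total cost at most $H$. The same bound holds for all fractions by approximation, since there are finitely many choices of $(z_j)$.

Summing over $2s$ types and $s$ stages gives $D_q\le\frac12+2s^2H\le7s^2MR_q$. ∎

## V. Lower Bounds

The lower bound comes from the following *deletion game*. A list of $N$ vectors in $B_2$ is public. For each vector in turn, an adversary who knows the past either deletes it or presents it. A balancer must immediately give each presented vector a sign. The payoff to the adversary is the norm of the final signed sum $x$.

**Lemma 5** (Rotating directions). *For positive integers $m,h$, there is a list of $8mh^3$ unit vectors in $\mathbb R^{2m}$ on which the adversary can force $\|x\|_2^2\ge mh^2/2$.*

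*Proof.* Treat $m$ coordinate planes in turn. In each plane, list $h^2$ sweeps through the $8h$ directions with angles $\pi j/(8h)$, $0\le j<8h$.

Suppose the component $y$ of the current sum in this plane satisfies $\|y\|_2^2\le3h^2/2$ at the start of a sweep. Some vector $v$ of the sweep has

$$|\langle y,v\rangle|\le\frac{\pi\|y\|_2}{16h}<\frac14 .$$

The adversary presents only this vector. Either sign increases $\|y\|_2^2$ by an amount in $[1/2,3/2]$. The assumed bound therefore holds at the start of all $h^2$ sweeps, and at the end $\|y\|_2^2\ge h^2/2$. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge9$ and $d\ge2$, each of the bounds*

$$D_2\ge cN^{1/3}\min\{d,N\}^{1/6},\qquad D_\infty\ge cN^{1/3}$$

*holds for some instance with distinct nested cycles, $\|v_i\|_2\le1$, and $\sum_iv_i/E_i=0$.*

*Proof.* Let $2m\le d$ and $8mh^3\le N-1$. Take $E_k=(8N)^{N-k}$. Let $v_1,\dots,v_{N-1}$ be the list of Lemma 5, padded with zeros, and put $v_N=-\sum_{k<N}v_k/E_k$. Then $\|v_N\|_2\le1$. Since $E_N=1$, we have $n_N(t)-t/E_N=0$.

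Fix any schedule. We construct closed windows $I_1\supseteq\dots\supseteq I_N$, where $I_k$ belongs to client $k$ and $I_1=[0,E_1]$. Given $I_k$ with $k<N$, consider the lag $n_k(t)-t/E_k$ at its integer points.

- If client $k$ participates after the midpoint, the lag falls linearly from $0$ to $-1/2$ on the first half of $I_k$. Set $\epsilon_k=-1$.
- Otherwise, it falls linearly from $1/2$ to $0$ on the second half. Set $\epsilon_k=1$.

The half in question consists of $4N$ closed windows of client $k+1$. On one of them, the lag is within $1/(8N)$ of zero. On another, it is within $1/(8N)$ of $\epsilon_k/2$.

Run the adversary of Lemma 5. If it deletes $v_k$, choose the former window as $I_{k+1}$. If it presents $v_k$, choose the latter, and report $\epsilon_k$ as the balancer's sign. At any integer $t\in I_N$, the final sum $x$ of the game satisfies

$$\|e(t)-x/2\|_2\le1/8 .$$

Hence $\|e(t)\|_2\ge h\sqrt m/5$. The Euclidean bound follows by taking

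$$m=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{N-1}8\Big\rfloor\Big\},\qquad h=\Big\lfloor\Big(\frac{N-1}{8m}\Big)^{1/3}\Big\rfloor .$$

For the maximum norm, take $m=1$ and the corresponding $h$. Then $\|x\|_\infty\ge h/2$, so $\|e(t)\|_\infty\ge h/8$. ∎

With weights $p_i\propto1/E_i$, these instances have $\|\nabla F_i(w^*)\|_2\le2$ for every client. Their cycles span many orders of magnitude, and the use of many distinct cycles is unavoidable. The Steinitz lemma [5] orders any zero-sum family in $B_2$ so that all partial sums have norm at most $d$. Apply it to the centered vectors of the clients sharing a cycle, and spread those clients evenly over each window in that order. With $S$ distinct cycles, this gives $D_2\le(2d+1)S$.

**Corollary 1.** *For $d\ge2$, the value of the deletion game on a worst-case list is $\Theta(N^{1/3}\min\{d,N\}^{1/6})$ in the Euclidean norm and $\Theta(N^{1/3})$ in the maximum norm.*

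*Proof.* The balancer follows (3) along a chain for the doubled vectors, which keeps every partial sum within $2R_q$. Lemma 5, with the parameters above, gives the lower bounds for $N\ge9$. For smaller $N$, a single unit vector suffices. ∎

## VI. Conclusion

We determined the exponent of the best possible scheduling error under periodic energy renewal. In every fixed dimension $d\ge2$, coordination lowers it from $1/2$ to $1/3$, and no further. For distinct nested cycles, the bounds are tight up to absolute constants in both $N$ and $d$.

Two questions remain open. For arbitrary cycles, our upper and lower bounds differ by a factor $O(d^3\log^5N)$, and we do not know whether it can be removed. Also, the schedules use the gradients at the optimum and are obtained by an existence argument. It would be useful to attain the cube root efficiently from gradients observed during training.

## References

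[1] B. Güler and A. Yener, "Sustainable federated learning," arXiv:2102.11274, 2021.

[2] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," arXiv:2205.13648, 2022.

[3] F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, "Cluster-aware over-the-air federated learning with energy-harvesting devices: From global training to model personalization," arXiv:2608.01426, 2026.

[4] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[5] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, 1980.

[6] N. Bansal, H. Jiang, R. Meka, S. Singla, and M. Sinha, "Prefix discrepancy, smoothed analysis, and combinatorial vector balancing," arXiv:2111.07049, 2021.

[7] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[8] J. Kulkarni, V. Reis, and T. Rothvoss, "Optimal online discrepancy minimization," *STOC*, 2024.

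[9] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures Algorithms*, vol. 12, 1998.

[10] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[11] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[12] B. De Meyer, "Price dynamics on a stock market with asymmetric information," *Games Econom. Behav.*, vol. 69, 2010.

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum overhang," *Amer. Math. Monthly*, vol. 116, 2009.

[14] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[15] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX*, 2016.

[16] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.
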